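# Super-convergence of order 2k+2 and beyond for penalized hybrid FEM for elliptic optimal control problems on polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized hybrid Raviart–Thomas discretizations of any degree $k\ge0$ are studied for an unconstrained linear-quadratic elliptic control problem that tracks the state and its gradient. The domain is a Lipschitz polygon, the meshes are quasi-uniform, and only the data are assumed to be smooth. A linear post-processing is constructed for which the control, state, and adjoint state have maximum norm error $O(h^{2k+2}+|\varepsilon|)$, where $\varepsilon$ is the penalty parameter. On each triangle it uses a bounded number of element averages, taken near that triangle and near the corners. Its weights require a bounded number of data-independent solutions of the same discrete system. For any $\eta>0$ and sufficiently smooth data, $n-1$ further solutions of this system, combined with smoothing, reduce the error to $O((h^{2k+2}+|\varepsilon|)^{n-\eta})$. This last bound also holds for the fluxes in $H(\operatorname{div})$.

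## 1 Introduction

This paper is concerned with the accuracy that can be extracted from hybrid finite element approximations of the distributed control problem

$$\min_{q\in L^2(\Omega)}\ \frac12\int_\Omega \alpha|u-u_d|^2+\beta|\nabla u-\boldsymbol\sigma_d|^2+\gamma|q|^2\,dx \tag{1}$$

governed by

$$-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\alpha,\beta\ge0$, $\alpha+\beta>0$, and $\gamma>0$. The domain $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon, which need not be convex.

Peralta [19] discretized (1)–(2) by hybrid Raviart–Thomas elements of degree $k$. Penalty terms with parameters $\varepsilon=(\varepsilon_1,\varepsilon_2)$ were added so that the scalar unknowns and the multipliers can be eliminated. The main results [19, Theorems 11 and 12] give the $L^2$-error $O(h^{k+2}+|\varepsilon|)$ for the post-processed control and states, and $O(h^{k+1}+|\varepsilon|)$ for the fluxes. They require that $k$ is even, that $\Omega$ is convex, and that the optimal fluxes belong to $H^{k+2}(\Omega)$. Because of corner singularities, the last condition does not in general follow from smoothness of the data.

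We keep this discrete problem and its quasi-uniform meshes, and change the post-processing. For every $k\ge0$, every polygon as above, $|\varepsilon|\le1$, and sufficiently small $h$, we prove the following.

* If $f,u_d\in C^{2k+2}(\bar\Omega)$ and $\boldsymbol\sigma_d\in C^{2k+3}(\bar\Omega)$, then the post-processed control, state, and adjoint state have error $O(h^{2k+2}+|\varepsilon|)$ in $L^\infty(\Omega)$ (Theorem 2).
* Given $n\ge1$ and $0<\eta<1$, the error after $n$ data-dependent solutions of the discrete system is $O((h^{2k+2}+|\varepsilon|)^{n-\eta})$, provided the data have sufficiently many derivatives. The same bound holds for the fluxes in $H(\operatorname{div})$ (Theorem 3).

No regularity of the optimal solution is assumed, and no mesh grading or symmetry is needed. The price is smoother data than in [19] and a set-up phase, in which the discrete system is solved for a fixed list of manufactured solutions. This list is independent of $h$, $\varepsilon$, and the data.

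For mixed methods, the order $k+2$ is that of the elementwise post-processings of Arnold and Brezzi [1] and Stenberg [20]. Super-convergence on structured or mildly structured meshes is treated in [3], and for control problems in [7]. Under full elliptic regularity, the order $2k+2$ holds in a negative norm [9]. It can then be recovered by convolution in the interior of locally uniform meshes [5, 8]. On irregular meshes, higher accuracy has been obtained by averaging or projecting over regions much larger than the elements [10, 16], and by smoothing iterations in a richer space [15]. At re-entrant corners, energy-corrected conforming elements restore the usual $L^2$-order, one more than the degree. They require a modified stiffness matrix and, for higher degrees, local mesh symmetries [12].

Our post-processing is a least-squares fit on patches, as in [22]. However, the discrete solution is compared with the *discrete solutions* that belong to the fitting functions, rather than with these functions themselves. Related devices are the discrete singular functions in [12], the rectification step of two-grid reduced basis methods [6], and the corrected polynomials of homogenization theory [2]. The local analysis follows the pattern of Nitsche and Schatz [18]. Theorem 3 combines Theorem 2 with defect correction [21] and with smoothing in the manner of Nash and Moser [17].

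Section 2 describes the optimality system, its corner expansions, and its discretization. Local error estimates without penalization are derived in Section 3. The penalization and the post-processing are analyzed in Section 4, and the correction steps in Section 5.

## 2 Weak formulation and discretization of the optimality system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_D$ for the norm of $L^2(D)$, and $|\cdot|_j$ for the $H^j(\Omega)$-seminorm. Spaces and operators are extended componentwise to vector-valued functions without change of notation. We fix $k\ge0$, put

$$p=2k+2,$$

and fix an integer $m\ge p+1$. Throughout, we assume that

$$f,u_d\in C^{m-1}(\bar\Omega),\qquad \boldsymbol\sigma_d\in C^m(\bar\Omega). \tag{3}$$

Constants $C$ may depend on $\Omega,\alpha,\beta,\gamma,k,m$ and the mesh regularity, but not on $h$, $\varepsilon$, or the data.

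### 2.1 Weak formulation and corner expansions

Problem (1)–(2) has a unique solution, given by $\bar q=-\gamma^{-1}\bar w$. The adjoint state $\bar w\in H_0^1(\Omega)$ solves

$$-\Delta\bar w=\alpha(\bar u-u_d)-\beta\operatorname{div}(\nabla\bar u-\boldsymbol\sigma_d).$$

The optimal fluxes are $\bar{\boldsymbol\sigma}=\nabla\bar u$ and $\bar{\boldsymbol\varphi}=\nabla\bar w-\beta(\nabla\bar u-\boldsymbol\sigma_d)$. Inserting the state equation shows that $\bar U=(\bar u,\bar w)\in H_0^1(\Omega)$ satisfies

$$A\bar U:=-\Delta\bar U+M\bar U=F,\qquad M=\begin{pmatrix}0&1/\gamma\\-\alpha&\beta/\gamma\end{pmatrix},\quad F=\begin{pmatrix}f\\ \beta f+\beta\operatorname{div}\boldsymbol\sigma_d-\alpha u_d\end{pmatrix}. \tag{4}$$

We set $A^*=-\Delta+M^\top$ and $C_F=\|F\|_{C^{m-1}(\bar\Omega)}$.

In the variables $(\sqrt{\alpha\gamma}\,u,w)$ if $\alpha>0$, and $(w-\beta u,w)$ if $\alpha=0$, the coupling matrix has a nonnegative quadratic form. The same holds for $M^\top$ in the dual basis. In energy estimates without penalization we may therefore assume that the coupling matrix is nonnegative.

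All interior angles are less than $2\pi$. Hence, by [11, Theorem 4.4.3.7],

$$A,\ A^*:W^{2,s}(\Omega)\cap H^1_0(\Omega)\to L^s(\Omega)\ \text{ are isomorphisms for } s=\frac2{2-\theta},\quad 0<\theta\le\frac12. \tag{5}$$

For these exponents, $W^{2,s}(\Omega)\subset W^{1,2/(1-\theta)}(\Omega)\subset C^{0,\theta}(\bar\Omega)$.

Let $\mathcal C$ be the set of vertices of $\Omega$, and let $\rho=\operatorname{dist}(\cdot,\mathcal C)$. Fix $r_0\in(0,1]$ so that the discs $B(c,4r_0)$, $c\in\mathcal C$, are disjoint and meet $\Omega$ in sectors $\Gamma_c$. In $\Gamma_c$ we use polar coordinates $(r,\phi)$ with $0<\phi<\omega_c$. Let $\chi_c$ be a smooth radial function equal to $1$ for $r\le r_0$ and to $0$ for $r\ge2r_0$.

We also fix $c_0\in(0,\frac12]$ so that each disc $B(x,c_0\rho(x))$, $x\in\bar\Omega$, meets at most one side of $\Omega$. The intersection of $\Omega$ with this disc, or with a smaller concentric one, is convex and contains a half disc of the same radius.

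A *power function of exponent* $\lambda$ is a function $r^\lambda(\log r)^i\Theta(\phi)$ with $i\in\mathbb N_0$ and $\Theta\in C^\infty([0,\omega_c];\mathbb R^2)$. For $U\in C^l(\bar\Omega\setminus\mathcal C)$ put

$$\langle U\rangle_l=\max_{0\le j\le l}\ \sup_\Omega\rho^{\,j-l}|D^jU|.$$

We use two results of Kondrat'ev [13]; see also [14, Chapter 6].

**(K1)** For each power function $g$ of exponent $\lambda-2$, some finite sum $v$ of power functions of exponent $\lambda$ satisfies $-\Delta v=g$ and vanishes on both sides of the sector.

**(K2)** Let $t>0$ with $t\notin(\pi/\omega_c)\mathbb Z$. Suppose that $v\in H^1(\Gamma_c)$ vanishes on both sides and $r^{1-t}\Delta v\in L^2(\Gamma_c)$. Then

$$v=\sum_{0<j\pi/\omega_c<t}b_jr^{j\pi/\omega_c}\sin\frac{j\pi\phi}{\omega_c}+v',\qquad \sum_j|b_j|+\|r^{-1-t}v'\|_{\Gamma_c}\le C\big(\|r^{1-t}\Delta v\|_{\Gamma_c}+\|v\|_{H^1(\Gamma_c)}\big).$$

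**Proposition 1** *For each vertex $c$ there is a finite list of power functions, depending only on $\Omega$, $M$, and $m$, with the following properties. The exponents lie in $(\frac12,m]$, the functions of exponent less than $2$ are harmonic, and the list is closed under lowering the power of the logarithm. If $\mathcal Q_c$ is its span and $\mathcal S=\sum_c\chi_c\mathcal Q_c$, then*

$$\bar U=S+U',\qquad S\in\mathcal S,\qquad \|S\|+\langle U'\rangle_m\le CC_F. \tag{6}$$

*Proof* Away from the vertices, local elliptic regularity bounds $\bar U$ in $C^m$. It therefore suffices to work in one sector. Let $T$ be the Taylor polynomial of $F$ at $c$ of degree $m-2$.

Suppose that $\bar U=S+U'$, where $S$ vanishes on the sides and lies in a fixed finite-dimensional span of power functions, and that

$$\|S\|_{\Gamma_c}+\|r^{-1-t}U'\|_{\Gamma_c}\le CC_F.$$

This holds for $t=-1$ with $S=0$. Choose $t'\in(\max\{t,0\},t+2]$ with $t'<m+1$ and $t'\notin(\pi/\omega_c)\mathbb Z$. By (K1), there is a sum $S'$ of power functions with exponents at least $2$ that vanishes on the sides and solves $-\Delta S'=T-MS$. It can be chosen linearly in $(T,S)$. Then

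$$-\Delta(\bar U-S')=F-T-MU'=:g,\qquad \|r^{1-t'}g\|_{\Gamma_c}\le CC_F.$$

By (K2) we obtain a decomposition of the same kind with $t'$ in place of $t$. The new remainder satisfies $-\Delta U'=g$, and hence $r^{1-t'}AU'\in L^2(\Gamma_c)$.

After finitely many steps, $t\in(m,m+1)$. Now $AU'=(F-T)+(T-AS)$. The second term is a finite sum of power functions with coefficients bounded by $CC_F$, and its product with $r^{1-t}$ is square integrable. Only exponents larger than $t-2$ can therefore occur in it. Consequently

$$|D^jAU'|\le CC_F\,r^{m-2-j}\qquad(j\le m-1).$$

Schauder estimates on dyadic annular sectors, scaled to unit size, give $r^j|D^jU'|\le CC_Fr^m$ for $j\le m$ and $r\le2r_0$. Finally, move the terms with exponent larger than $m$ into the remainder, multiply $S$ by $\chi_c$, and add the lower powers of the logarithm to the list. ∎

Each $\mathcal Q_c$ is invariant under dilations about $c$. Let $\mathcal X$ be the space of functions with finite norm

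$$\|U\|_{\mathcal X}=\inf\big\{\|S\|+\langle U-S\rangle_{p+1}:S\in\mathcal S\big\}.$$

No boundary condition is imposed in $\mathcal X$. Proposition 1 gives

$$\|\bar U\|_{\mathcal X}\le CC_F,\qquad \|U\|_{W^{2,4/3}}+\|\Delta U\|\le C\|U\|_{\mathcal X}\quad(U\in\mathcal X). \tag{7}$$

### 2.2 Discretization

Let $\mathcal T_h$ be a shape-regular and quasi-uniform triangulation of mesh size $h\le1$. We use the following spaces:

* $W_h$, the discontinuous piecewise polynomials of degree at most $k$;
* $\boldsymbol Y_h$, the discontinuous Raviart–Thomas space of degree $k$, and $\boldsymbol V_h=\boldsymbol Y_h\cap H(\operatorname{div},\Omega)$;
* $M_h$, the edgewise polynomials of degree at most $k$ that vanish on boundary edges.

The $L^2$-projection $P_h$ onto $W_h$ and the Fortin projection $\Pi_h$ onto $\boldsymbol V_h$ satisfy $\operatorname{div}\Pi_h=P_h\operatorname{div}$, see [4]. Moreover, for $1\le j\le k+1$ and $1<s\le b\le2$,

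$$\|v-P_hv\|\le Ch^j|v|_j,\qquad \|\boldsymbol g-\Pi_h\boldsymbol g\|\le Ch^j|\boldsymbol g|_j,\qquad \|\boldsymbol g-\Pi_h\boldsymbol g\|_{L^b}\le Ch^{1+\frac2b-\frac2s}\|D\boldsymbol g\|_{L^s}. \tag{8}$$

For $\mathbf y=(y,\hat y)\in W_h\times M_h$, define $\mathbf D_h\mathbf y\in\boldsymbol Y_h$ and $\nabla_hy\in\boldsymbol V_h$ by

$$(\mathbf D_h\mathbf y,\boldsymbol\tau)=\sum_K\Big(\int_{\partial K}\hat y\,\boldsymbol\tau\cdot\mathbf n-\int_Ky\operatorname{div}\boldsymbol\tau\Big)\quad(\boldsymbol\tau\in\boldsymbol Y_h),\qquad (\nabla_hy,\boldsymbol\tau)=-(y,\operatorname{div}\boldsymbol\tau)\quad(\boldsymbol\tau\in\boldsymbol V_h).$$

For every $y$ there is a multiplier $\hat y$ with $\mathbf D_h(y,\hat y)=\nabla_hy$. This is the usual hybridization [1]. Put

$$\langle\hat y,\hat v\rangle_h=\sum_Kh\int_{\partial K}\hat y\hat v,\qquad \|\hat y\|_h^2=\langle\hat y,\hat y\rangle_h,\qquad |\mathbf y|^2=\|y\|^2+\|\hat y\|_h^2.$$

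Then

$$\|y\|\le C\|\nabla_hy\|\le C\|\mathbf D_h\mathbf y\|,\qquad \|\hat y\|_h\le C\big(\|y\|+h\|\mathbf D_h\mathbf y\|\big). \tag{9}$$

The first bound is the discrete inf-sup condition. The last follows by testing with the field that has normal trace $h\hat y$ on each $\partial K$ and zero interior moments.

Let $\varepsilon_1,\varepsilon_2\ge0$ with $|\varepsilon|=\varepsilon_1+\varepsilon_2\le1$, and set

$$a_h(\mathbf y,\mathbf v)=(\mathbf D_h\mathbf y,\mathbf D_h\mathbf v),\qquad c_\varepsilon(\mathbf y,\mathbf v)=\varepsilon_1(y,v)+\varepsilon_2\langle\hat y,\hat v\rangle_h.$$

We consider the discrete problem [19, (73)–(75)] with the choices made there. The control space contains $W_h$, the data $f$ and $u_d$ are replaced by $L^2$-projections of degree at least $k$, and $\boldsymbol\sigma_d$ is replaced by $\Pi_h\boldsymbol\sigma_d$. The discrete optimal control is $-\gamma^{-1}w$. After elimination of the fluxes, the state and adjoint equations read

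$$\begin{aligned}(a_h+c_\varepsilon)(\mathbf u,\mathbf v)+\gamma^{-1}(w,v)&=(f,v),\\ (a_h+c_\varepsilon)(\mathbf w,\mathbf v)-\beta a_h(\mathbf u,\mathbf v)-\alpha(u,v)&=(\beta\operatorname{div}\boldsymbol\sigma_d-\alpha u_d,v)\end{aligned} \tag{10}$$

for all $\mathbf v\in W_h\times M_h$. We write $\bar U_{h\varepsilon}=(u,w)$ for the scalar components of the solution.

Adding $\beta$ times the first equation to the second gives $\mathcal B_\varepsilon(\mathbf U,\mathbf v)=(F,v)$ for $\mathbf U=(\mathbf u,\mathbf w)$, where

$$\mathcal B_\varepsilon(\mathbf y,\mathbf v)=a_h(\mathbf y,\mathbf v)+(My,v)+c_\varepsilon(L\mathbf y,\mathbf v),\qquad L=\begin{pmatrix}1&0\\\beta&1\end{pmatrix}.$$

**Proposition 2** *If a linear functional $g$ satisfies $|g(\mathbf v)|\le|\mathbf v|$, then $\mathcal B_\varepsilon(\mathbf U,\cdot)=g$ has a unique solution, and $|\mathbf U|\le C$.*

*Proof* Return to the form (10), now with bounded functionals on the right. Test the first equation with $\mathbf u$ and the second with $\mathbf w$. By (9),

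$$\|\mathbf D_h\mathbf u\|+\|\mathbf D_h\mathbf w\|\le C(1+\|w\|).$$

Next test the first equation with $\mathbf w$, the second with $\mathbf u$, and subtract. This gives

$$\gamma^{-1}\|w\|^2+\beta\|\mathbf D_h\mathbf u\|^2+\alpha\|u\|^2\le C|\mathbf U|\le C(1+\|w\|).$$

Hence every solution satisfies $|\mathbf U|\le C$. It follows that the square system is injective, and so it is solvable. ∎

For a pair $U\in W^{2,s}(\Omega)$, $s>1$, let $\mathbf U_\varepsilon=(G_\varepsilon U,\hat U_\varepsilon)$ solve

$$\mathcal B_\varepsilon(\mathbf U_\varepsilon,\mathbf v)=(AU,v)-\int_{\partial\Omega}U\cdot(\mathbf D_h\mathbf v)\mathbf n\qquad\text{for all }\mathbf v. \tag{11}$$

This is the discrete optimality system for the manufactured solution $U$, including its Dirichlet data. In particular, $\bar U_{h\varepsilon}=G_\varepsilon\bar U$.

For $\varepsilon=0$, define the flux $\Sigma\in\boldsymbol Y_h$ by $(\Sigma,\boldsymbol\tau)=(\mathbf D_h\mathbf U_0,\boldsymbol\tau)+\int_{\partial\Omega}U\cdot\boldsymbol\tau\mathbf n$. Testing (11) with multipliers shows that $\Sigma\in\boldsymbol V_h$, and we obtain the mixed method

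$$(\Sigma-\nabla U,\boldsymbol\tau)+(G_0U-U,\operatorname{div}\boldsymbol\tau)=0\quad(\boldsymbol\tau\in\boldsymbol V_h),\qquad -\operatorname{div}\Sigma+MG_0U=P_hAU. \tag{12}$$

If $U$ vanishes on $\partial\Omega$, then $\Sigma=\nabla_hG_0U$. Finally, let

$$A_h^*=-\operatorname{div}\nabla_h+M^\top,\qquad z_\psi=(A_h^*)^{-1}P_h\psi.$$

The inverse exists by (9) and the change of basis in Section 2.1.

**Lemma 1** *Let $\theta$ and $s$ be as in (5), and let $U\in W^{2,s}$, $\boldsymbol g\in W^{1,s}$, and $\psi\in L^s$. Then*

$$\|\nabla U-\Sigma\|+\|P_hU-G_0U\|\le C\|\nabla U-\Pi_h\nabla U\|, \tag{13}$$

$$(P_hU-G_0U,\psi)=(\nabla U-\Pi_h\nabla U,\nabla_hz_\psi), \tag{14}$$

$$|(\boldsymbol g-\Pi_h\boldsymbol g,\nabla_hz_\psi)|\le Ch^{2\theta}\|D\boldsymbol g\|_{L^s}\|\psi\|_{L^s}. \tag{15}$$

*The same statements hold with $M$ and $M^\top$ interchanged.*

*Proof* Put $y=P_hU-G_0U$ and $\boldsymbol\xi=\Pi_h\nabla U-\Sigma$. By (12),

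$$(\boldsymbol\xi,\boldsymbol\tau)+(y,\operatorname{div}\boldsymbol\tau)=(\Pi_h\nabla U-\nabla U,\boldsymbol\tau),\qquad \operatorname{div}\boldsymbol\xi=My.$$

In a basis in which $M$ is nonnegative, the choice $\boldsymbol\tau=\boldsymbol\xi$ bounds $\|\boldsymbol\xi\|$. The first equation then bounds $\|\nabla_hy\|$, and (9) gives (13). The choice $\boldsymbol\tau=\nabla_hz_\psi$ gives (14), because $(\boldsymbol\xi,\nabla_hz_\psi)=-(My,z_\psi)$.

For (15), let $Z=(A^*)^{-1}\psi$. By (5), (8), and (13), we have $\|\nabla Z-\nabla_hz_\psi\|\le Ch^\theta\|\psi\|_{L^s}$. The left-hand side of (15) is at most

$$\|\boldsymbol g-\Pi_h\boldsymbol g\|\,\|\nabla_hz_\psi-\nabla Z\|+\|\boldsymbol g-\Pi_h\boldsymbol g\|_{L^{2/(1+\theta)}}\|\nabla Z\|_{L^{2/(1-\theta)}}.$$

Both terms have the required bound by (5) and (8). ∎

## 3 Local error estimates for the primal and adjoint variables

Near a corner the dual solution is not smooth, so global negative norm estimates of high order are not available. Instead, we compare a discrete dual solution locally with a smooth function constructed from it.

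**Lemma 2** *Let $D\subset\Omega$, $0<R\le\operatorname{diam}\Omega$, and $D_t=\{x\in\Omega:\operatorname{dist}(x,D)<tR\}$. Assume that $\rho\ge2R$ on $D$ and $|D_1|\le c_1R^2$. There are constants $C_0$ and $C$, depending also on $c_1$, with the following property. If $R\ge C_0h$ and $y\in W_h$ satisfies $A_h^*y=0$ in $D_1$, then some $Z\in H^1_0(\Omega)\cap H^{k+2}(\Omega)$ satisfies*

$$R^{k+1}|Z|_{k+1}\le CE_1(y),\qquad R\|\nabla_hy-\nabla Z\|_{D_{1/2}}\le C(h/R)^{k+1}E_1(y),$$

*where $E_t(y)=\|y\|_{D_t}+h\|\nabla_hy\|_{D_t}$.*

*Proof* Let $\tau=1/(8p+2)$. A *cut-off at level $t$* is a smooth function $\chi$ with $0\le\chi\le1$ and $|D^j\chi|\le CR^{-j}$ that equals $1$ on all triangles meeting $D_{t-\tau}$ and vanishes on all triangles not contained in $D_t$. Such functions exist if $C_0$ is large. In Steps 1–3 we assume only that $A_h^*y=0$ in $D_t$, and we write $\boldsymbol\zeta=\nabla_hy$.

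*Step 1: a Caccioppoli inequality.* Let $\chi$ be a cut-off at level $t$. Test the definition of $\nabla_hy$ with $\Pi_h(\chi^2\boldsymbol\zeta)$. Since $\operatorname{div}\boldsymbol\zeta=M^\top y$ in $D_t$,

$$\|\chi\boldsymbol\zeta\|^2=(\boldsymbol\zeta,(I-\Pi_h)(\chi^2\boldsymbol\zeta))-2(y,\chi\boldsymbol\zeta\nabla\chi)-(y,\chi^2M^\top y).$$

On a triangle $K$ we may subtract $\min_K\chi^2$ from $\chi^2$ in the first term. The $L^\infty(K)$-stability of $\Pi_h$ and an inverse estimate then give

$$\|(I-\Pi_h)(\chi^2\boldsymbol\zeta)\|_K\le C\frac hR\Big(\|\chi\boldsymbol\zeta\|_K+\frac hR\|\boldsymbol\zeta\|_K\Big).$$

By Young's inequality,

$$R\|\nabla_hy\|_{D_{t-\tau}}\le CE_t(y). \tag{16}$$

*Step 2: a nearby solution of the continuous equation.* Now let $\chi$ be a cut-off at level $t-\tau$. Define $\tilde Z\in H_0^1(\Omega)$ by

$$(\nabla\tilde Z,\nabla v)+(\tilde Z,Mv)=(y,\nabla v\nabla\chi)-(\boldsymbol\zeta\nabla\chi,v)\qquad(v\in H^1_0(\Omega)).$$

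Then $A^*\tilde Z=0$ in $D_{t-2\tau}$. For $v\in W^{2,4/3}\cap H^1_0$ and $\boldsymbol g=\chi\nabla v$ we have

$$-(\chi y,\Delta v)=(\boldsymbol\zeta,\Pi_h\boldsymbol g)+(y,\nabla v\nabla\chi),$$

$$(\chi y,Mv)=(\operatorname{div}\boldsymbol\zeta,\chi v)=-(\boldsymbol\zeta,\boldsymbol g)-(\boldsymbol\zeta\nabla\chi,v).$$

Adding these identities gives $(\chi y-\tilde Z,Av)=(\boldsymbol\zeta,\Pi_h\boldsymbol g-\boldsymbol g)$. Moreover,

$$\|D\boldsymbol g\|_{L^{4/3}}\le \|D^2v\|_{L^{4/3}}+CR^{-1}|D_1|^{1/2}\|\nabla v\|_{L^4}\le C\|Av\|_{L^{4/3}}.$$

By (5), (8), and duality, $\|\chi y-\tilde Z\|_{L^4}\le Ch^{1/2}\|\boldsymbol\zeta\|_{D_{t-\tau}}$. Hölder's inequality and (16) yield

$$\|y-\tilde Z\|_{D_{t-2\tau}}\le C(h/R)^{1/2}E_t(y). \tag{17}$$

*Step 3: reduction.* Let $Z^1$ be the product of $\tilde Z$ and a cut-off at level $t-3\tau$. The set $D_1$ has distance at least $R$ from the vertices. Local regularity in the interior and at straight sides, together with (17), therefore gives

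$$R^j|Z^1|_j\le C\|\tilde Z\|_{D_{t-2\tau}}\le CE_t(y)\qquad(j\le k+2).$$

Let $Z^1_h=(A_h^*)^{-1}P_hA^*Z^1$. By (8) and (13),

$$R\|\nabla_hZ^1_h-\nabla Z^1\|\le C(h/R)^{k+1}E_t(y). \tag{18}$$

By (14) and (15) with $\theta=\frac12$,

$$\|P_hZ^1-Z_h^1\|_{D_1}\le CR^{1/2}\|P_hZ^1-Z_h^1\|_{L^4}\le CR^{1/2}h\|D^2Z^1\|_{L^{4/3}}\le C(h/R)E_t(y).$$

The function $y^1=y-Z_h^1$ satisfies $A_h^*y^1=0$ in $D_{t-4\tau}$. The last estimate, (8), and (16)–(18) imply

$$E_{t-4\tau}(y^1)\le C(h/R)^{1/2}E_t(y).$$

*Step 4: iteration.* Start with $t=1$ and perform this reduction $p$ times. We obtain

$$y=Z_h^1+\dots+Z_h^p+y^p,\qquad E_{1/2+\tau}(y^p)\le C(h/R)^{k+1}E_1(y).$$

Apply (16) to $y^p$ and (18) to each $Z^i$. The function $Z=Z^1+\dots+Z^p$ has the stated properties. ∎

From now on, fix $\theta$ and $\kappa$ with $0<\kappa\le\theta$ and $\theta+\kappa<\frac12$, such that no exponent from Proposition 1 lies in $[p+\theta-\kappa,p+\theta+\kappa]$. Put $s=2/(2-\theta)$. Let $N\ge1$ and assume that

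$$H:=Nh\le r_0.$$

Until $N$ is chosen in the proof of Theorem 2, all constants are independent of $N$.

Fix a triangle $K$ with barycenter $x_K$. Set $X=\mathcal C\cup\{x_K\}$ and $d=\operatorname{dist}(\cdot,X)$. For a triangle $T$ and $i=1,2$, let $\psi_{T,i}=|T|^{-1}1_T\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. The set $\Psi_K$ of *sampling functions* consists of $\psi_{K,1}$, $\psi_{K,2}$, and all differences

$$H^{-\theta}(\psi_{T,i}-\psi_{T',i}),\qquad\text{where $T$ and $T'$ meet the same disc }B(a,H),\ a\in X.$$

Its cardinality is bounded in terms of $N$. Every $\psi\in\Psi_K$ belongs to $W_h$, vanishes where $d>2H$, and satisfies

$$\|\psi\|_{L^s}\le Ch^{-\theta}H^{-\theta},\qquad |(U,\psi)|\le C\|U\|_{C^{0,\theta}(\bar\Omega)}. \tag{19}$$

We write $\mathsf m(U)=\max_{\psi\in\Psi_K}|(U,\psi)|$.

**Lemma 3** *For $\psi\in\Psi_K$, we have $\|z_\psi\|_{L^{2/\theta}}\le C$ and $\|\nabla_hz_\psi\|\le Ch^{-\theta}$.*

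*Proof* For $g\in L^s$, let $U=A^{-1}g$. Then $(g,z_\psi)=(G_0U,\psi)$. By (5), (14), (15), and (19), this is bounded by $C(1+N^{-\theta})\|g\|_{L^s}$. The first claim follows because $2/\theta$ is conjugate to $s$. The energy estimate then gives

$$\|\nabla_hz_\psi\|^2\le C\|\psi\|_{L^s}\|z_\psi\|_{L^{2/\theta}}\le Ch^{-2\theta}.\qquad∎$$

Growth away from $X$ is measured by the weight and seminorm

$$\mu(t)=t^\theta\Big[\Big(\frac tH\Big)^\kappa+\Big(\frac tH\Big)^{p-\kappa}+\Big(\frac tH\Big)^pt^\kappa\Big],\qquad [U]=\max_{1\le j\le k+3}\ \sup_{\Omega\setminus X}\frac{d^{\,j}|D^jU|}{\mu(d)}.$$

The function $\mu$ increases, while $\mu(t)/t^{p+1}$ decreases. For $t\le CH$ we have $\mu(t)\le C'H^{-\kappa}t^{\theta+\kappa}$. Since $k+3\le p+1$ and all corner exponents exceed $\theta+\kappa$, the seminorm is finite on $\mathcal X$.

**Theorem 1** *There is a constant $N_1$ such that, if $N\ge N_1$, then*

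$$\mathsf m(U-G_0U)\le CN^{-\theta}[U]\qquad\text{for all }U\in\mathcal X.$$

*Proof* Let $\psi\in\Psi_K$. For $R=2^iH$ with $i\ge2$, choose smooth functions $\eta_R$ with $|D^j\eta_R|\le CR^{-j}$ that equal $1$ where $d\le R$ and $0$ where $d\ge2R$. In (14) we use the finite decomposition

$$\nabla U=\boldsymbol g_0+\sum_{4H\le R\le\operatorname{diam}\Omega}\boldsymbol g_R,\qquad \boldsymbol g_0=\eta_{4H}\nabla U,\quad \boldsymbol g_R=(\eta_{2R}-\eta_R)\nabla U.$$

The field $\boldsymbol g_0$ vanishes where $d\ge8H$, and $|D\boldsymbol g_0|\le C[U]H^{-\kappa}d^{\,\theta+\kappa-2}$. As $2/s=2-\theta$, it follows that $\|D\boldsymbol g_0\|_{L^s}\le C[U]$. By (15) and (19), the contribution of $\boldsymbol g_0$ is at most $CN^{-\theta}[U]$.

The field $\boldsymbol g_R$ is supported in $D=\{R\le d\le4R\}$, a set of area at most $CR^2$. Hence

$$|\boldsymbol g_R|_j\le C[U]\,\mu(R)R^{-j}\qquad(j\le k+2).$$

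If $N_1$ is large, Lemma 2 applies to $y=z_\psi$ on $D$, with $R/2$ in place of $R$. Lemma 3 and Hölder's inequality give $E_1(z_\psi)\le CR^{1-\theta}$. With the function $Z\in H_0^1(\Omega)$ from Lemma 2, integration by parts yields

$$(\boldsymbol g_R-\Pi_h\boldsymbol g_R,\nabla_hz_\psi)=(\boldsymbol g_R-\Pi_h\boldsymbol g_R,\nabla_hz_\psi-\nabla Z)-((I-P_h)\operatorname{div}\boldsymbol g_R,Z-P_hZ).$$

The field $\boldsymbol g_R-\Pi_h\boldsymbol g_R$ vanishes outside $D_{1/2}$. By (8) and Lemma 2, both terms on the right are bounded by $C[U](h/R)^pR^{-\theta}\mu(R)$. Finally,

$$\sum_R\Big(\frac hR\Big)^pR^{-\theta}\mu(R)=N^{-p}\sum_R\Big[\Big(\frac HR\Big)^{p-\kappa}+\Big(\frac HR\Big)^\kappa+R^\kappa\Big]\le CN^{-p}.\qquad∎$$

## 4 Penalization and post-processing of the optimal control problem

We first estimate the effect of the penalty terms on the samples.

**Lemma 4** *For $U\in\mathcal X$, we have $\mathsf m(G_\varepsilon U-G_0U)\le C|\varepsilon|\,\|U\|_{\mathcal X}$.*

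*Proof* By (7), (8), and (13), $\|G_0U\|+\|\Sigma\|\le C\|U\|_{\mathcal X}$. The test field used for (9) has zero normal trace on $\partial\Omega$, so $\|\hat U_0\|_h\le C(\|G_0U\|+h\|\Sigma\|)$. Since

$$\mathcal B_\varepsilon(\mathbf U_\varepsilon-\mathbf U_0,\cdot)=-c_\varepsilon(L\mathbf U_0,\cdot),$$

Proposition 2 gives $|\mathbf U_\varepsilon|\le C\|U\|_{\mathcal X}$.

For $\psi\in\Psi_K$, choose $\mathbf z=(z_\psi,\hat z)$ with $\mathbf D_h\mathbf z=\nabla_hz_\psi$. Then $\mathcal B_0(\mathbf v,\mathbf z)=(v,\psi)$ for all $\mathbf v$. By (9) and Lemma 3, $|\mathbf z|\le C$. The claim now follows from

$$(G_\varepsilon U-G_0U,\psi)=\mathcal B_0(\mathbf U_\varepsilon-\mathbf U_0,\mathbf z)=-c_\varepsilon(L\mathbf U_\varepsilon,\mathbf z).\qquad∎$$

We next choose the manufactured solutions. Let $\Phi(x)=\prod_{c\in\mathcal C}|x-c|^{p+2}$. Let $\mathcal F$ be the space of pairs whose components are linear combinations of the functions

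$$\chi_c\,r^{p+1}\phi^i\cos(j\log r),\qquad \chi_c\,r^{p+1}\phi^i\sin(j\log r)\qquad(c\in\mathcal C,\ 0\le i\le p,\ 0\le j\le k+1)$$

and of products of $\Phi$ with polynomials of degree at most $p$. Every $Q\in\mathcal F$ satisfies $\langle Q\rangle_{p+1}\le C\|Q\|$. The fitting space is

$$\mathcal P=\mathcal S+\mathcal F\subset\mathcal X.$$

It is finite-dimensional and independent of the mesh, the penalty parameters, and the data.

Put $\rho_K=\rho(x_K)$ and $B_K=\Omega\cap B(x_K,c_0\rho_K)$. On the convex set $B_K$, we have $d(x)=|x-x_K|$, and $\rho$ is comparable to $\rho_K$. Outside $B_K$, the functions $d$ and $\rho$ are comparable.

**Lemma 5** *For $U\in\mathcal X$ there is $P^\circ\in\mathcal P$ such that*

$$\|P^\circ\|\le C\|U\|_{\mathcal X},\qquad |D^j(U-P^\circ)|\le C\|U\|_{\mathcal X}\,d^{\,p+1-j}\quad(0\le j\le p+1). \tag{20}$$

*Consequently, $[U-P^\circ]+\mathsf m(U-P^\circ)\le CH^p\|U\|_{\mathcal X}$.*

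*Proof* Assume $\|U\|_{\mathcal X}=1$, and write $U=S+U'$ with $\|S\|+\langle U'\rangle_{p+1}\le2$. We construct $Q\in\mathcal F$ with $\|Q\|\le C$ whose derivatives up to order $p$ at $x_K$ agree with those of $U'$.

If $\rho_K\ge r_0$, multiply $\Phi$ by the Taylor polynomial of $U'/\Phi$ of degree $p$ at $x_K$.

If $\rho_K<r_0$, use the coordinates $t=\log r$ and $\phi$ at the nearest vertex. In these coordinates, the derivatives of $r^{-p-1}U'$ up to order $p$ are bounded by $C$. The trigonometric polynomials in $t$ of degree at most $k+1$ form the solution space of a constant-coefficient differential equation of order $p+1$. They can therefore match any derivatives of orders $0,\dots,p$ at any point. By periodicity, the bound on their coefficients is independent of the point. Taking tensor products with polynomials in $\phi$ gives $Q$.

Set $P^\circ=S+Q$. Then $\langle U-P^\circ\rangle_{p+1}\le C$, which gives (20) outside $B_K$. Inside $B_K$, (20) follows from Taylor's formula. The last assertion follows from $t^{p+1}\le CH^p\mu(t)$ for $t\le\operatorname{diam}\Omega$, and from $H^{p+1-\theta}\le H^p$. ∎

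**Lemma 6** *For $P\in\mathcal P$, we have $[P]\le C\Lambda$, where*

$$\Lambda=H^{-\theta}\max_{a\in X}\ \operatorname*{osc}_{\Omega\cap B(a,H)}P+H^p\|P\|.$$

*Proof* We first show that

$$\rho^j|D^jP|\le C\Lambda\,\mu(\rho)\quad\text{in }\Omega\qquad(0\le j\le p+1). \tag{21}$$

Where $\rho\ge r_0$, this follows from $\|P\|\le H^{-p}\Lambda$.

Within distance $r_0$ of a vertex $c$, write $P=P^-+P^+$, where $P^-$ collects the power functions of exponent less than $p+\theta$. By the choice of $\kappa$,

$$r^j|D^jP^+|\le C\|P\|\,r^{p+\theta+\kappa}\le C\Lambda\,\mu(r).$$

Since $P(c)=0$, it follows that $|P^-|\le CH^\theta\Lambda$ for $r\le H$.

The function $P^-$ lies in a fixed finite-dimensional space that is invariant under dilations. Dilation by a factor $t$ acts on this space through a matrix whose entries are combinations of terms $t^\lambda(\log t)^i$ with $\theta+\kappa<\lambda<p+\theta-\kappa$. Its norm is thus at most $C(t^{\theta+\kappa}+t^{p+\theta-\kappa})$. Equivalence of norms on this space gives

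$$r^j|D^jP^-|\le CH^\theta\Lambda\big[(r/H)^{\theta+\kappa}+(r/H)^{p+\theta-\kappa}\big]\le C\Lambda\,\mu(r).$$

This proves (21), and hence the required bound outside $B_K$.

Now consider a point of $B_K$, and let $1\le j\le k+3$. If $c_0\rho_K\le H$, then (21) gives

$$d^{\,j}|D^jP|\le C\Lambda\frac d{\rho_K}\mu(\rho_K)\le C\Lambda\frac d{\rho_K}H^{-\kappa}\rho_K^{\theta+\kappa}\le C\Lambda H^{-\kappa}d^{\,\theta+\kappa}\le C\Lambda\,\mu(d).$$

If $c_0\rho_K>H$, let $T$ be the Taylor polynomial of $P$ of degree $p$ at $x_K$. By (21) and the monotonicity of $\mu(t)/t^{p+1}$,

$$d^{\,i}|D^i(P-T)|\le C\Lambda(d/\rho_K)^{p+1}\mu(\rho_K)\le C\Lambda\,\mu(d)\quad\text{in }B_K\qquad(0\le i\le p+1).$$

In particular, the oscillation of $T$ on $\Omega\cap B(x_K,H)$ is at most $CH^\theta\Lambda$. This set contains a half disc of radius $H$, so $H^i|D^iT(x_K)|\le CH^\theta\Lambda$ for $1\le i\le p$. Since $\theta+\kappa\le1$ and $\kappa\le\theta$, we conclude that

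$$d^{\,j}|D^jT|\le CH^\theta\Lambda\big[d/H+(d/H)^p\big]\le C\Lambda\,\mu(d).\qquad∎$$

We can now define the post-processing operator. Let

$$\delta=h^{2k+2}+|\varepsilon|.$$

For $y\in W_h$ and $K\in\mathcal T_h$, let $P_K\in\mathcal P$ be the unique minimizer of

$$\sum_{\psi\in\Psi_K}(y-G_\varepsilon P,\psi)^2+\delta^2\|P\|^2,\qquad P\in\mathcal P, \tag{22}$$

and set $(\mathcal Ry)|_K=P_K|_K$. The operator $\mathcal R$ is linear. Once (11) has been solved for a basis of $\mathcal P$, problem (22) is a least-squares problem whose size is bounded independently of $h$.

**Theorem 2** *There is a constant $N_0$ such that the following holds for each fixed $N\ge N_0$. If $h\le r_0/N$ and $|\varepsilon|\le1$, then*

$$\|U-\mathcal RG_\varepsilon U\|_{L^\infty(\Omega)}\le C\delta\|U\|_{\mathcal X}\qquad\text{for all }U\in\mathcal X. \tag{23}$$

*In particular, let the data satisfy (3), where $m=2k+3$ suffices. Set $(u^*,w^*)=\mathcal R\bar U_{h\varepsilon}$ and $q^*=-\gamma^{-1}w^*$. Then*

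$$\|\bar q-q^*\|_{L^\infty(\Omega)}+\|\bar u-u^*\|_{L^\infty(\Omega)}+\|\bar w-w^*\|_{L^\infty(\Omega)}\le CC_F\big(h^{2k+2}+|\varepsilon|\big). \tag{24}$$

*The constant $C$ depends on $N$, but not on $h$, $\varepsilon$, or the data.*

*Proof* Fix $K$. We first prove that the fit is stable.

Let $P\in\mathcal P$, and let $T$ be a triangle meeting $B(a,H)$ for some $a\in X$. On $T$ we have $|\nabla P|\le C[P]\,d^{\,\theta-1}$. Integration along segments gives

$$\operatorname*{osc}_TP\le Ch^\theta[P]. \tag{25}$$

The differences between the averages on these triangles are controlled by $H^\theta\mathsf m(P)$. Lemma 6 therefore implies

$$[P]\le C\big(\mathsf m(P)+N^{-\theta}[P]+H^p\|P\|\big).$$

By Theorem 1 and Lemma 4,

$$\mathsf m(P)\le\mathsf m(G_\varepsilon P)+CN^{-\theta}[P]+C|\varepsilon|\,\|P\|.$$

The constants in these two inequalities are independent of $N$. For $N\ge N_0$, with $N_0$ large, the terms $N^{-\theta}[P]$ can be absorbed. We fix such an $N$ and allow constants to depend on it. Together with (25) for $T=K$, this gives

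$$\|P\|_{L^\infty(K)}\le C\big(\mathsf m(P)+[P]\big)\le C\big(\mathsf m(G_\varepsilon P)+\delta\|P\|\big). \tag{26}$$

Now let $\|U\|_{\mathcal X}=1$, put $y=G_\varepsilon U$, and take $P^\circ$ from Lemma 5. Theorem 1 and Lemmas 4 and 5, applied to $U-P^\circ$, give

$$\mathsf m(y-G_\varepsilon P^\circ)\le\mathsf m(U-P^\circ)+C[U-P^\circ]+C|\varepsilon|\le C\delta.$$

Thus the functional (22) is at most $C\delta^2$ at $P^\circ$, and hence also at $P_K$. By the triangle inequality,

$$\mathsf m\big(G_\varepsilon(P_K-P^\circ)\big)+\delta\|P_K-P^\circ\|\le C\delta.$$

It follows from (26) that $|P_K-P^\circ|\le C\delta$ on $K$. By (20), $|U-P^\circ|\le Ch^{p+1}$ on $K$. This proves (23). Estimate (24) follows from (7) and the identity $\bar U_{h\varepsilon}=G_\varepsilon\bar U$. ∎

*Remark 1* For $k\ge1$, the order in (24) exceeds $k+2$. For $k=0$ it equals the order in [19], but it now holds in the maximum norm, without a logarithm, and also at re-entrant corners. The next section raises the order for every $k$, including $k=0$.

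## 5 Correction steps

Estimate (23) holds on all of $\mathcal X$, so it can be applied to the error itself. For this purpose the piecewise defined approximation must first be mapped back into $\mathcal X$.

Let $0<\ell\le r_0$. Cover $\bar\Omega$ by discs $B(a,\ell)$, $a\in\bar\Omega$, with bounded overlap. Choose the cover so that it admits a subordinate smooth partition of unity $\{\zeta_a\}$ with $|D^j\zeta_a|\le C\ell^{-j}$. For $y\in L^\infty(\Omega)$ define

$$I_\ell y=\sum_{a:\ c_0\rho(a)\ge\ell}\zeta_a\,\pi_ay,\qquad S_\ell y=\sum_{c\in\mathcal C}\chi_c\,\pi^{\mathcal Q}_cy,\qquad J_\ell y=I_\ell y+(I-I_\ell)S_\ell y.$$

Here $\pi_a$ is the $L^2(\Omega\cap B(a,\ell))$-projection onto polynomials of degree less than $m$, and $\pi^{\mathcal Q}_c$ is the $L^2(\Omega\cap B(c,\ell))$-projection onto $\mathcal Q_c$. Both $S_\ell$ and $J_\ell$ reproduce $\mathcal S$.

**Lemma 7** *For $y\in L^\infty(\Omega)$, we have $J_\ell y\in\mathcal X$ and*

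$$\|\bar U-J_\ell y\|_{\mathcal X}\le C\ell^{-p-2}\big(\|\bar U-y\|_{L^\infty}+\ell^mC_F\big).$$

*Proof* The function $I_\ell y$ vanishes where $\rho<\ell$, and $|D^jI_\ell y|\le C\ell^{-j}\|y\|_{L^\infty}$. Hence

$$\langle I_\ell y\rangle_{p+1}\le C\ell^{-p-1}\|y\|_{L^\infty}. \tag{27}$$

The discs omitted in the definition of $I_\ell$ lie in $\{\rho<C_1\ell\}$, where $C_1=1+1/c_0$. On the other discs we use Taylor's formula. For $v\in C^m(\bar\Omega\setminus\mathcal C)$ and $j\le p+1$, this gives

$$\rho^{\,j-p-1}|D^j(v-I_\ell v)|\le C\ell^{-p-1}\nu(v)\qquad\text{where }\rho\ge\ell, \tag{28}$$

with

$$\nu(v)=\max_{i\le m}\ \ell^i\sup_{\ell\le\rho\le C_1\ell}|D^iv|+\ell^m\sup_{\rho\ge\ell}|D^mv|.$$

For the remainder $U'$ in (6), we have $\nu(U')\le C\ell^mC_F$. Using (28) where $\rho\ge\ell$ and (6) where $\rho<\ell$, we obtain

$$\langle U'-I_\ell U'\rangle_{p+1}\le C\ell^{m-p-1}C_F. \tag{29}$$

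Next we claim that

$$\|(I-I_\ell)S_\ell y\|_{\mathcal X}\le C\ell^{-p-2}\|y\|_{L^\infty(\{\rho<\ell\})}. \tag{30}$$

By dilation invariance, $S_\ell y$ is a combination of the rescaled list elements

$$v=\chi_c\,(r/\ell)^\lambda\log^i(r/\ell)\,\Theta(\phi)\in\mathcal S,$$

with coefficients bounded by $C\|y\|_{L^\infty(\{\rho<\ell\})}$. Since $\lambda\le m$, we have $\nu(v)\le C(1+|\log\ell|)^i\le C\ell^{-1}$. There are two cases.

* If $\lambda>p+1$, then $\rho^{\,j-p-1}|D^jv|\le C\ell^{-p-1}$ where $\rho<\ell$. With (28), this gives $\langle v-I_\ell v\rangle_{p+1}\le C\ell^{-p-2}$.
* If $\lambda\le p+1$, then $\|v\|\le C\ell^{-p-2}$, and $\rho^{\,j-p-1}|D^jv|\le C\ell^{-p-2}$ where $\rho\ge\ell$. With (28), this gives $\|v\|+\langle I_\ell v\rangle_{p+1}\le C\ell^{-p-2}$.

In both cases $\|v-I_\ell v\|_{\mathcal X}\le C\ell^{-p-2}$, which proves (30).

Finally, since $J_\ell$ reproduces $\mathcal S$,

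$$\bar U-J_\ell y=(U'-I_\ell U')-(I-I_\ell)S_\ell U'+J_\ell(\bar U-y).$$

The lemma follows from (6), (27), (29), and (30). ∎

For $m>2k+4$, set

$$b=1-\frac{2k+4}m,\qquad a_n=1+b+\dots+b^{n-1},\qquad \ell_n=r_0(\delta/2)^{a_n/m}.$$

Since $a_n\le m/(p+2)$ and $h^p\le\delta\le2$, we have $C^{-1}h\le\ell_n\le r_0$. Thus $J_{\ell_n}$ involves at most $Ch^{-2}$ patches.

**Algorithm 1** (Post-processing with correction steps)

1. Solve (11) for a basis of $\mathcal P$, and set up the problems (22).
2. Compute the discrete optimal solution $\bar U_{h\varepsilon}$, and set $U^1=\mathcal R\bar U_{h\varepsilon}$.
3. For $n=1,2,\dots$, set $\tilde U^n=J_{\ell_n}U^n$, solve (11) for $\tilde U^n$, and set
$$U^{n+1}=\tilde U^n+\mathcal R\big(\bar U_{h\varepsilon}-G_\varepsilon\tilde U^n\big).$$

Apart from the set-up, $U^n=(u^n,w^n)$ and $\tilde U^n=(\tilde u^n,\tilde w^n)$ require $n$ solutions of the discrete optimality system, all with the same matrix. We define

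$$q^n=-\gamma^{-1}w^n,\qquad \boldsymbol\sigma^n=\nabla\tilde u^n,\qquad \boldsymbol\varphi^n=\nabla\tilde w^n-\beta(\nabla\tilde u^n-\boldsymbol\sigma_d).$$

**Theorem 3** *Let the data satisfy (3) with $m>2k+4$, and let $N$, $h$, and $\varepsilon$ be as in Theorem 2. For every $n\ge1$ there is a constant $C$, independent of $h$, $\varepsilon$, and the data, such that*

$$\|\bar q-q^n\|_{L^\infty}+\|\bar u-u^n\|_{L^\infty}+\|\bar w-w^n\|_{L^\infty}\le CC_F\big(h^{2k+2}+|\varepsilon|\big)^{a_n}, \tag{31}$$

$$\|\bar{\boldsymbol\sigma}-\boldsymbol\sigma^n\|_{H(\operatorname{div})}+\|\bar{\boldsymbol\varphi}-\boldsymbol\varphi^n\|_{H(\operatorname{div})}\le CC_F\big(h^{2k+2}+|\varepsilon|\big)^{ba_n}. \tag{32}$$

*In particular, if $0<\eta<1$ and $m\ge n(n+1)(k+2)/\eta$, then all these errors are $O\big((h^{2k+2}+|\varepsilon|)^{n-\eta}\big)$.*

*Proof* For $n=1$, estimate (31) is Theorem 2. Suppose that it holds for some $n$. Lemma 7 and the choice of $\ell_n$ give

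$$\|\bar U-\tilde U^n\|_{\mathcal X}\le CC_F\,\ell_n^{-p-2}\delta^{a_n}\le CC_F\,\delta^{ba_n}.$$

By (7) and the embedding $W^{2,4/3}\subset H^1$, this proves (32). Moreover,

$$\bar U-U^{n+1}=(I-\mathcal RG_\varepsilon)(\bar U-\tilde U^n).$$

Hence (23) yields $\|\bar U-U^{n+1}\|_{L^\infty}\le CC_F\delta^{1+ba_n}$. Since $1+ba_n=a_{n+1}$, the induction is complete. The last assertion follows from Bernoulli's inequality, which gives

$$a_n\ge ba_n=\sum_{i=1}^nb^i\ge n-\frac{n(n+1)(k+2)}m.\qquad∎$$

For example, take the lowest-order element, $|\varepsilon|\le h^2$, and $C^\infty$ data on an L-shaped domain. With $m$ large, one correction step gives any order below $4$, and two steps give any order below $6$.

*Remark 2* The results assume exact integration and exact solution of the linear systems. The constants and the patch size $N_0$ have not been quantified, and we do not claim that the exponents or the smoothness requirements are optimal. No numerical experiments are reported. The conditioning of (22) and the best choice of $\mathcal P$ would have to be studied before practical use.
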